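# Releasing a Subset of a Large Public Sample with Bounded Bias Is Minimax Optimal under Pure Differential Privacy, up to Factors of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When some patients make their records public, a private cohort can be described by releasing a well-chosen subset of those records. We compare this with the best that any differentially private (DP) procedure can do. Let the $n$ private records be i.i.d. from $P$ and the public records i.i.d. from $Q$. Both laws are unknown, and $P\le BQ$ for a known $B$. The benchmark is the minimax risk, over all such $P$, of $\varepsilon$-DP mechanisms that know $Q$ exactly.

(i) For every $[0,1]$-valued loss on the cohort with a finite output set $\mathcal O$, one $2\varepsilon$-DP mechanism comes within $\gamma$ of the benchmark for every $Q$. It uses the same $n$ private records and $\mathrm{poly}(n,B,e^\varepsilon,1/\gamma,\log|\mathcal O|)$ public records. (ii) For every statistic with values in a separable metric space of diameter at most one, a $2\varepsilon$-DP mechanism selects $n$ public records on which the statistic has expected error at most twice the benchmark plus $\gamma$. For $\varepsilon\le1$ it needs $\tilde O(B^2n^4/\gamma^4)$ public records, in any dimension. (iii) Neither the privacy factor 2 in (i) nor the error factor 2 in (ii) can be replaced by a smaller absolute constant. The mechanisms are not computationally efficient.

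**Index Terms:** differential privacy; hybrid datasets; subset selection; M-estimators; minimax risk

## 1 Introduction

Clinical researchers often want to explore a cohort before they are allowed to see it. Records from patients who have given open consent can help, but those patients are a biased sample of the population. Wang et al. [1] proposed to select and weight a subset of the public records under differential privacy [2], so that M-estimators computed from the subset approximate those of the private cohort.

Their method builds on the perturbed histogram of Lei [3]. Each private record votes for its nearest public record, and the best of several nested subsets is released. The error bound contains the mean distance from a private record to its nearest public one. With $m$ public records in $p$ continuous dimensions, this distance is typically of order $m^{-1/p}$. This leaves open whether subset selection can compete with other private procedures, and whether doing so takes exponentially many public records in high dimension.

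The literature on public data has mostly treated one family of tasks at a time. Reweighting methods for linear statistics appear in [4–6]. Public samples have been used to discretize VC classes for learning and query release [7; 8], to obtain oracle-efficient learners under a bounded density ratio [9], and to learn distributions [10]. Lower bounds for particular estimation and optimization problems are given in [11; 12]. Other work assumes that a reference distribution is known exactly [13; 14]. General conversions from stability to privacy exist [15], but they enlarge the private sample. We know of no earlier result that competes with the optimal private mechanism for arbitrary tasks at the same private sample size.

Our competitor knows the public law $Q$ and runs the $\varepsilon$-DP mechanism with the smallest worst-case risk over $P\le BQ$. Call this risk $R^*(Q)$. No $\varepsilon$-DP use of public data has smaller worst-case risk, however large the public sample. For i.i.d. data, known $B$ and losses in $[0,1]$, our contributions are as follows.

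**(i) A polynomial public sample can replace knowledge of $Q$** (Theorem 1). For any task with a finite output set, one $2\varepsilon$-DP mechanism has risk at most $R^*(Q)+\gamma$ for all $Q$. The public sample size depends logarithmically on the number of outputs and does not depend on the sample space.

**(ii) The release can be an unweighted public subset** (Theorem 2). For any statistic with values in a separable metric space of diameter at most one, a $2\varepsilon$-DP subset has error at most $2R^*(Q)+\gamma$. The public sample size is polynomial and does not depend on the statistic. One subset therefore serves any finite list of M-estimators fixed in advance, without convexity or smoothness.

**(iii) Both constants are sharp** (Theorem 3). No mechanism improves the error factor in (ii) with a public sample size independent of the statistic. In (i), the privacy parameter must be at least $\max\{5\varepsilon/4,\,2\varepsilon-\log4\}$ unless the public sample is exponentially larger.

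The difficulty is that $Q$ cannot be learned from a sample of this size. A mechanism designed for the empirical public distribution says nothing about the private records, which usually lie outside its support. We therefore first design the best mechanism for a pool that *contains* the private records. This design is not private. Our main step converts any such design into a private one, removing its dependence on the pool one record at a time.

Several ingredients have precedents. Coordinatewise repair of Lipschitz functions comes from property testing [16]. Paired samples are used in [17], and the stabilizing effect of bagging is studied in [18]. The final normalization doubles $\varepsilon$, as it does in the exponential mechanism [19] and the extension theorem of [20]. Lemma 3 is a version of a theorem of Blanc and Valiant [21] on subtractive adversaries. We prove it by correlation rounding [22] in order to track the dependence on $B$. Lemma 4 combines posterior resampling [23] with the rejection-sampling coupling of [24].

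Section 3 proves (i), and Section 4 proves (ii). Section 5 gives the lower bounds and applications. Section 6 discusses limitations.

## 2 Preliminary

### 2.1 Setting of the problem

Records lie in a standard Borel space $\mathcal X$. The private dataset is $D=(X_1,\dots,X_n)\sim P^n$. The public dataset $E\sim Q^m$ is independent of it. We know a number $B\ge1$ such that $P\le BQ$ as measures. For example, suppose each member of a population with law $P$ consents with probability at least $1/B$, where the probability may depend on the record. Then the law $Q$ of the consenting members satisfies this condition.

**Notation—**Write $[k]=\{1,\dots,k\}$. Logarithms are natural, and all functions and mechanisms are measurable. We use two standard facts.

- If $q$ random variables each satisfy $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$, their maximum has mean at most $\sqrt{2v\log q}$.
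- A centered U-statistic of order $r$ on $N$ i.i.d. observations, with kernel in $[0,1]$, satisfies this hypothesis with $v=1/(4\lfloor N/r\rfloor)$ [25].

### 2.2 Differential Privacy

**Definition 1. (Differential privacy [2])—**A mechanism $M$ on $\mathcal X^n$ is *$\varepsilon$-DP* if $\mathbb P(M(D)\in C)\le e^\varepsilon\,\mathbb P(M(D')\in C)$ for all events $C$ and all $D,D'$ differing in one coordinate. A *hybrid mechanism* $\mathcal A(D,E)$ is $\varepsilon$-DP if $\mathcal A(\cdot,E)$ is $\varepsilon$-DP for every $E$.

Privacy is thus required for all datasets. The distributional assumptions are used only for accuracy.

### 2.3 Tasks and the benchmark

**Definition 2. (Task)—**A task consists of an integer $s\ge n$, an output space $\mathcal O$ and a loss $\ell:\mathcal O\times\mathcal X^s\to[0,1]$. Let $X\sim P^s$, and let $D$ be its first $n$ coordinates. The *risk* of $\mathcal A$ is $\mathbb E\,\ell(\mathcal A(D,E);X)$. The benchmark is

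$$R^*(Q)=\inf_{M\ \varepsilon\text{-DP}}\ \sup_{P\le BQ}\ \mathbb E\,\ell(M(D);X).$$

With $s=n$, the loss concerns the cohort itself, as when the target is its M-estimator. With $s>n$, the unseen records act as test data, which allows losses such as prediction error.

For a fixed $Q$, averaging an $\varepsilon$-DP hybrid mechanism over $E$ gives an $\varepsilon$-DP mechanism. Its worst-case risk over $P\le BQ$ is therefore at least $R^*(Q)$, for every $m$.

## 3 DP Mechanisms from Hybrid Datasets

In this section $\mathcal O$ is finite. Fix $\alpha\in(0,1/10]$ and put $\Lambda=\log(|\mathcal O|/\alpha)$. Let $N=nk$ be the smallest multiple of $n$ with $N\ge3$ and

$$\frac N{\log N}\ge\frac{2B^2s^4\log(2B)}{\alpha^4},\qquad N\ge\frac{32e^{2\varepsilon}B^2s^3\Lambda}{\alpha^2}.\tag{1}$$

### 3.1 Pool rules and the conversion of one record

**Definition 3. (Pool rule)—**A pool rule assigns a probability vector $K_W(\cdot\mid j)$ on $\mathcal O$ to each pool $W\in\mathcal X^N$ and each $j\in[N]^n$, such that

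$$K_W(z\mid j)\le e^\varepsilon K_W(z\mid j')\quad\text{whenever } j,j' \text{ differ in one coordinate.}\tag{2}$$

In the *planted experiment*, $W$ consists of $n$ blocks $Z_1,\dots,Z_n$ of length $k$. The record $X_i$ is placed at an independent uniform position $J_i$ of block $i$. All other entries are independent draws from $Q$. The *planted risk* is $\mathbb E\sum_zK_W(z\mid J)\,\ell(z;X)$.

A pool rule hides which members of the pool form the cohort. Its dependence on the contents of the pool is unrestricted, so it may disclose an entire private record.

We first treat one block and one output. Call $F:\mathcal X^k\times[k]\to[e^{-\Lambda},1]$ a *block rule* if $F(Z,j)\le e^\varepsilon F(Z,j')$ for all $Z,j,j'$. Write $F^+(Z)=\max_jF(Z,j)$.

**Definition 4. (Conversion operator)—**Let $Y=(y_c^+,y_c^-)_{c\in[k]}$ be $k$ pairs of public records. For $\sigma\in\{\pm\}^k$, put $Y^\sigma=(y_c^{\sigma_c})_{c\in[k]}$. Let $Y^\sigma[c\leftarrow x]$ be this block with entry $c$ replaced by $x$. Using uniform averages, define

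$$t=\operatorname{avg}_\sigma F^+(Y^\sigma),\qquad G(x)=\operatorname{avg}_{\sigma,c}F(Y^\sigma[c\leftarrow x],c),$$

$$(\mathcal T_YF)(x)=\min\{t,\ \max\{e^{-\varepsilon}t,\ G(x)\}\}.$$

The clipping interval does not depend on $x$. To show that clipping changes little, we use a form of the level-one inequality [26].

**Lemma 1—***Let $h:\{\pm1\}^k\to[e^{-\Lambda},1]$ have mean $\bar h$. Then $\sum_c|\operatorname{avg}_\sigma h(\sigma)\sigma_c|\le\sqrt{2k\Lambda}\,\bar h$.*

**Proof:** Choose signs $u_c$ so that the left side equals $L=\operatorname{avg}_\sigma h(\sigma)\langle u,\sigma\rangle$. The probability density $h/\bar h$ is at most $e^\Lambda$. By Jensen's inequality,

$$e^{\lambda L/\bar h}\le e^\Lambda(\cosh\lambda)^k\le e^{\Lambda+k\lambda^2/2}.$$

Take $\lambda=\sqrt{2\Lambda/k}$. ∎

**Lemma 2—***Let $F,F'$ be block rules.*

*(a) For all $Y,x,x'$, we have $(\mathcal T_YF)(x)\in[e^{-\Lambda},1]$ and $(\mathcal T_YF)(x)\le e^\varepsilon(\mathcal T_YF)(x')$.*

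*(b) If $F\le e^\varepsilon F'$ pointwise, then $\mathcal T_YF\le e^\varepsilon\mathcal T_YF'$ pointwise.*

*(c) If $Y\sim Q^{2k}$ and $x\sim P\le BQ$ are independent, then*

$$\mathbb E\,|(\mathcal T_YF)(x)-G(x)|\le\frac\alpha n\,\mathbb E\,G(x).$$

**Proof:** The value $(\mathcal T_YF)(x)$ lies between $G(x)$ and $t$, and also in $[e^{-\varepsilon}t,t]$. This gives (a). Every operation in Definition 4 is monotone and positively homogeneous, which gives (b).

For (c), put

$$\psi_c(x)=\operatorname{avg}_\sigma F^+(Y^\sigma[c\leftarrow x]),\qquad H(x)=\operatorname{avg}_c\psi_c(x).$$

Since $F$ is a block rule, $e^{-\varepsilon}H\le G\le H$. If $G>t$, then $G-t\le H-t$. If $G<e^{-\varepsilon}t$, then $e^{-\varepsilon}t-G\le e^{-\varepsilon}(t-H)$. Hence

$$|(\mathcal T_YF)(x)-G(x)|\le|H(x)-t|.\tag{3}$$

For every $c$, we have $t=\frac12(\psi_c(y_c^+)+\psi_c(y_c^-))$. The coefficient of $\sigma_c$ in $h(\sigma)=F^+(Y^\sigma)$ is $\frac12(\psi_c(y_c^+)-\psi_c(y_c^-))$. Lemma 1 therefore gives

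$$\operatorname{avg}_c|\psi_c(y_c^+)-\psi_c(y_c^-)|\le2\sqrt{2\Lambda/k}\;t.$$

Let $y\sim Q$ be independent of $Y$. The function $\psi_c$ does not involve the $c$-th pair. Given $\psi_c$, the points $y,y_c^+,y_c^-$ are thus i.i.d., and the triangle inequality gives

$$\mathbb E|\psi_c(y)-t|\le\mathbb E|\psi_c(y_c^+)-\psi_c(y_c^-)|.$$

Average over $c$ and use $P\le BQ$. We obtain $\mathbb E|H(x)-t|\le\beta\,\mathbb Et$, where $\beta=2B\sqrt{2\Lambda/k}$. By (1), $\beta\le\alpha/(2e^\varepsilon n)\le1/2$. It follows that $\mathbb Et\le2\,\mathbb EH(x)\le2e^\varepsilon\,\mathbb EG(x)$. Together with (3), this proves (c). ∎

Part (b) lets us convert one record without weakening the privacy of the others. The error in (c) is relative, so it can be summed over exponentially many outputs.

### 3.2 Algorithm to make a pool rule private

**Algorithm 1.** To obtain a DP hybrid mechanism from a pool rule.

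**Input:** private dataset $D$, public batches $E_1,\dots,E_n$ of $2k$ records each, and a pool rule $K$.
**Output:** an element of $\mathcal O$.

1. *To bound the probabilities from below.* For $W=(Z_1,\dots,Z_n)$ and $j_i$ a position in block $i$, set
$$F_0(z\mid(Z_1,j_1),\dots,(Z_n,j_n))=(1-\alpha)K_W(z\mid j)+\alpha/|\mathcal O|.$$
2. *To replace blocks by records.* For $i=1,\dots,n$, apply $\mathcal T_{E_i}$ to the argument $(Z_i,j_i)$ of $F_{i-1}$, holding $z$ and all other arguments fixed. This defines
$$F_i(z\mid x_1,\dots,x_i,(Z_{i+1},j_{i+1}),\dots,(Z_n,j_n)).$$
3. *To release.* Output $z$ with probability proportional to $F_n(z\mid D)$.

**Proposition 1—***For every pool rule, Algorithm 1 is $2\varepsilon$-DP. If $P\le BQ$, its risk is at most the planted risk plus $3\alpha$.*

**Proof:** We claim that $F_i$ has values in $[e^{-\Lambda},1]$ and changes by a factor of at most $e^\varepsilon$ when one of $x_1,\dots,x_i,j_{i+1},\dots,j_n$ is changed. For $i=0$ this follows from (2). If it holds for $i-1$, then Step 2 acts on block rules. Lemma 2(a) gives the range and the bound for $x_i$, and Lemma 2(b) preserves the other bounds.

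Thus $F_n(z\mid D)$ and its sum over $z$ each change by a factor of at most $e^\varepsilon$ between neighboring datasets. This holds for all public batches and proves privacy.

For accuracy, run the planted experiment independently of the public batches. Define $V_i\in\mathbb R^{\mathcal O}$ by

$$V_i(z)=F_i(z\mid X_1,\dots,X_i,(Z_{i+1},J_{i+1}),\dots,(Z_n,J_n)).$$

Let $G_i$ be the same vector before the $i$-th clipping. Put

$$\Psi(v)=\sum_zv(z)\,\ell(z;X)+\Big(1-\sum_zv(z)\Big)_+.$$

This is a maximum of two affine functions with coefficients in $[-1,1]$. It is therefore convex and 1-Lipschitz for $\|\cdot\|_1$.

For uniform $(\sigma,c)$, the pair $(E_i^\sigma[c\leftarrow X_i],c)$ has the same law as $(Z_i,J_i)$, conditionally on $X$, the earlier batches and the later planted blocks with their positions. Since $G_i$ is an average over $(\sigma,c)$, linearity and Jensen's inequality give

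$$\mathbb E\|G_i\|_1=\mathbb E\|V_{i-1}\|_1,\qquad\mathbb E\Psi(G_i)\le\mathbb E\Psi(V_{i-1}).$$

The block rules converted at step $i$ are determined by $X_1,\dots,X_{i-1}$, the earlier batches, and $(Z_l,J_l)_{l>i}$. These are independent of $(X_i,E_i)$. Conditioning on them, applying Lemma 2(c) and summing over $z$ gives

$$\mathbb E\|V_i-G_i\|_1\le\frac\alpha n\,\mathbb E\|V_{i-1}\|_1.$$

As $\|V_0\|_1=1$, we get $\mathbb E\|V_i\|_1\le(1+\alpha/n)^i$, and then

$$\mathbb E\Psi(V_n)\le\mathbb E\Psi(V_0)+(1+\alpha/n)^n-1\le\mathbb E\Psi(V_0)+2\alpha.$$

The quantity $\mathbb E\Psi(V_0)$ is at most the planted risk plus $\alpha$. Finally, $u/w\le u+(1-w)_+$ whenever $0\le u\le w$ and $w>0$. So the expected loss under $V_n/\|V_n\|_1$ is at most $\Psi(V_n)$. ∎

### 3.3 Choosing the pool rule

The custodian does not know which part of the pool resembles $P$, so we guard against every part of the appropriate size. Put

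$$\kappa=\alpha/s,\qquad a=\lceil(1-\kappa)N/B\rceil.$$

For $A\subseteq[N]$, let $U_A$ be the uniform law on $s$-tuples of distinct elements of $A$. Define

$$r_W(K,A)=\mathbb E_{I\sim U_A}\sum_zK(z\mid I_1,\dots,I_n)\,\ell(z;W_I),\qquad v(W)=\min_K\max_{|A|=a}r_W(K,A).\tag{4}$$

The minimum is over tables of probability vectors satisfying (2), so (4) is a finite linear program. Let $K_W$ be the minimizer of least Euclidean norm. It is unique, so relabeling the pool simply relabels $K_W$. It is a semialgebraic, hence measurable, function of the loss values. Averaging over $a$-subsets shows that $r_W(K_W,A)\le v(W)$ whenever $|A|\ge a$.

The next lemma says that choosing a subset after seeing the pool is almost no more powerful than choosing $P\le BQ$ in advance (compare [21]).

**Lemma 3—***For $\varphi:\mathcal X^s\to[0,1]$ and $W\sim Q^N$,*

$$\mathbb E\max_{|A|=a}\mathbb E_{I\sim U_A}\varphi(W_I)\le\sup_{P\le BQ}\int\varphi\,dP^s+5\alpha.$$

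**Proof:** Put $q=\lceil s\log(2B)/\alpha^2\rceil$ and $\tau=qs\le2s^2\log(2B)/\alpha^2$. By (1),

$$B\sqrt{\tau\log N/N}\le\kappa,\qquad a-\tau\ge(1-2\kappa)N/B,\qquad a-2\tau\ge N/(2B).\tag{5}$$

List the entries of a maximizing set $A$ in uniformly random order as $\xi_1,\dots,\xi_a$. This sequence is exchangeable, and the left side of the lemma is $\mathbb E\varphi(\xi_1,\dots,\xi_s)$. For $t\le2\tau$, summing over index tuples shows that the law of $(\xi_1,\dots,\xi_t)$ is at most $(N/(a-t))^tQ^t\le(2B)^tQ^t$.

*Conditional independence.* Let $\nu_t$ be the law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$, and put $e_t=\mathbb E\,\mathrm{KL}(\nu_t\|Q)\ge0$. The chain rule gives $\sum_{t<2\tau}e_t\le2\tau\log(2B)$.

By exchangeability, $\xi_{t+i+1}$ also has law $\nu_t$ given the first $t$ terms. Hence

$$e_{t+i}-e_t=\mathbb E\,\mathrm{KL}(\nu_{t+i}\|\nu_t)\ge0\qquad(t+i<2\tau).$$

So $e_t$ is nondecreasing and $e_\tau\le2\log(2B)$. Some $t\in\{0,s,\dots,\tau-s\}$ therefore has $e_{t+s}-e_t\le2\log(2B)/q$. Fix this $t$.

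By the chain rule, the expected divergence of the conditional law of $(\xi_{t+1},\dots,\xi_{t+s})$ from $\nu_t^s$ is $\sum_{i<s}(e_{t+i}-e_t)\le2\alpha^2$. Pinsker's inequality and exchangeability give

$$\mathbb E\varphi(\xi_1,\dots,\xi_s)\le\mathbb E\int\varphi\,d\nu_t^s+\alpha.\tag{6}$$

*The density bound.* Let $\Gamma=\Gamma(\xi_1,\dots,\xi_t)=\{d\nu_t/dQ>B\}$, so that $Q(\Gamma)\le1/B$. For a fixed $t$-tuple $I$ of distinct indices, the number of other pool entries in $\Gamma(W_I)$ is binomial given $W_I$. Let $\Delta$ be the maximum over $I$ of this count minus its conditional mean. There are at most $N^t$ tuples, so $\mathbb E\Delta\le\sqrt{Nt\log N/2}$. By exchangeability,

$$\mathbb E\,\nu_t(\Gamma)=\frac{\mathbb E\,|\{i>t:\xi_i\in\Gamma\}|}{a-t}\le\frac{N\,\mathbb EQ(\Gamma)+\mathbb E\Delta}{a-t}.$$

Using (5), the excess mass $u=\nu_t(\Gamma)-BQ(\Gamma)$ satisfies

$$\mathbb Eu\le\frac{2\kappa+\kappa/\sqrt2}{1-2\kappa}\le4\kappa.$$

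Truncate the density of $\nu_t$ at $B$ and put the lost mass back below this cap, which is possible because $B\ge1$. This gives a probability measure $P\le BQ$ within total variation $u$ of $\nu_t$. Replacing $\nu_t^s$ by $P^s$ in (6) costs at most $s\,\mathbb Eu\le4\alpha$. ∎

**Proposition 2—***If $P\le BQ$, the pool rule given by (4) has planted risk at most $R^*(Q)+8\alpha$.*

**Proof:** Write $Q=P/B+(1-1/B)Q'$ with $Q'$ a probability measure, and generate the unplanted entries from this mixture. Let $A$ contain the planted positions and the positions drawn from the component $P$. Then $|A|$ has mean at least $N/B$ and variance at most $N/B$. By Chebyshev's inequality and (1),

$$\mathbb P(|A|<a)\le B/(\kappa^2N)\le\alpha.$$

Relabel the pool by a uniform random permutation. This changes neither $K_W(\cdot\mid J)$ nor $v(W)$. Given $(A,J)$, the entries are independent, with law $P$ on $A$ and $Q'$ elsewhere. This law does not depend on $J$. Hence, given $(W,A)$, the tuple $J$ is a uniform $n$-tuple of distinct elements of $A$.

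Suppose $|A|\ge a$. Let $\hat\ell(z)$ be the average of $\ell(z;D,W_{I'})$ over $(s-n)$-tuples $I'$ of distinct elements of $A\setminus J$. Then

$$\mathbb E\Big[\sum_zK_W(z\mid J)\,\hat\ell(z)\ \Big|\ W,A\Big]=r_W(K_W,A)\le v(W).$$

The planted risk uses $\bar\ell(z)=\mathbb E[\ell(z;X)\mid D]$ in place of $\hat\ell(z)$. The two are equal if $s=n$. Otherwise, given $(A,J,D)$, each $\hat\ell(z)$ is a U-statistic with mean $\bar\ell(z)$, and

$$\lfloor(|A|-n)/(s-n)\rfloor\ge\lfloor a/s\rfloor\ge N/(2Bs).$$

So the conditional mean of $\max_z(\bar\ell(z)-\hat\ell(z))$ is at most $\sqrt{Bs\log|\mathcal O|/N}\le\alpha$. The planted risk is therefore at most $\mathbb Ev(W)+2\alpha$.

Now let $M$ be any $\varepsilon$-DP mechanism, and put $\varphi(x)=\mathbb E\,\ell(M(x_1,\dots,x_n);x)$. The table $K(z\mid j)=\mathbb P(M(W_j)=z)$ is feasible in (4), so

$$v(W)\le\max_{|A|=a}\mathbb E_{I\sim U_A}\varphi(W_I).$$

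Replacing the $n$ planted entries by fresh draws from $Q$ changes the right side by at most $ns/a\le\alpha$. Lemma 3 now gives $\mathbb Ev(W)\le\sup_{P\le BQ}\int\varphi\,dP^s+6\alpha$. Take the infimum over $M$. ∎

**Theorem 1—***Let $\varepsilon>0$, $B\ge1$ and $\gamma\in(0,1)$. For every task with a finite output set $\mathcal O$, there is a $2\varepsilon$-DP hybrid mechanism $\mathcal A$ using*

$$m=O\!\left(\frac{B^2s^4}{\gamma^4}\log^2\frac{2Bs}\gamma+\frac{e^{2\varepsilon}B^2s^3}{\gamma^2}\log\frac{2|\mathcal O|}\gamma\right)$$

*public records such that, for every $Q$ and every $P\le BQ$,*

$$\mathbb E\,\ell(\mathcal A(D,E);X)\le R^*(Q)+\gamma.$$

*The implied constant is absolute, and $\mathcal A$ depends on neither $P$ nor $Q$.*

**Proof:** Take $\alpha=\gamma/11$ and run Algorithm 1 with the rule (4). It uses $2N$ public records. Apply Propositions 1 and 2. ∎

## 4 Optimal Subset of the Public Dataset under DP

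Let $(\Theta,\rho)$ be a separable metric space with $\rho\le1$, and let $T:\mathcal X^s\to\Theta$ be a statistic. Write $R_T^*(Q)$ for the benchmark of the task with outputs in $\Theta$ and loss $\rho(z,T(x))$. The competitor may output any point of $\Theta$. We release $s$ public records, and the analyst computes $T$ on them.

### 4.1 Every private output has a public substitute

Privacy forces the posterior of each record, given the output, to stay close to its prior. A dataset from the posterior can therefore be extracted from the public sample.

Fix $\omega\in(0,1/2]$ and set

$$L=\Big\lceil\frac2\omega\Big(\varepsilon n+\log\frac2\omega\Big)\Big\rceil,\qquad m_0=\lceil2e^\varepsilon BLs\rceil.\tag{7}$$

Let $E_0\sim Q^{m_0}$. For an $s$-subset $S\subseteq[m_0]$, write $E_0[S]$ for the corresponding subsequence.

**Lemma 4—***Let $M$ be $\varepsilon$-DP with countable range in $\Theta$, and let $r$ be its worst-case risk over $P\le BQ$. Given $z=M(D)$, let $S$ minimize $\rho(z,T(E_0[S]))$. There is a function $\Delta(E_0)$ with $\mathbb E\Delta\le\omega$ such that, for every $E_0$,*

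$$\sup_{P\le BQ}\mathbb E\big[\rho(T(E_0[S]),T(X))\mid E_0\big]\le2r+2\omega+\Delta(E_0).$$

**Proof:** Write $p(z\mid D)$ for the output probabilities. By privacy, each is positive for all $D$ or for none. Discard the outputs of the second kind. Put

$$b_P(z)=\mathbb E_P[\rho(z,T(X))\mid M(D)=z],\qquad b(z)=\inf_{P\le BQ}b_P(z).$$

Call $z$ *matched* if some $S$ has $\rho(z,T(E_0[S]))\le b(z)+2\omega$.

Fix $z$, and choose $P_z\le BQ$ with $b_{P_z}(z)\le b(z)+\omega$. Let $\pi_z$ be the law of $X\sim P_z^s$ given $M(D)=z$. Put $g_i=\mathbb E_{P_z}[p(z\mid D)\mid X_1,\dots,X_i]$.

Under $\pi_z$, the $i$-th record given its predecessors has density $g_i/g_{i-1}$ with respect to $P_z$. Changing $X_i$ changes $g_i$ by a factor of at most $e^\varepsilon$, so this density is at most $e^\varepsilon$. The density with respect to $Q$ is thus at most $C=e^\varepsilon B$.

Extend $E_0$ to an infinite i.i.d. stream and scan it. Accept a record as the next coordinate with probability equal to its current conditional density divided by $C$. Start a new tuple after every $s$ acceptances. This produces independent draws from $\pi_z$, and each scanned record is accepted with conditional probability exactly $1/C$.

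By the Chernoff bound, the first $L$ draws are complete within $E_0$ except with probability $e^{-Ls/4}\le e^{-\omega L/2}$. By Markov's inequality, a draw $\xi$ has $\rho(z,T(\xi))>b_{P_z}(z)+\omega$ with probability at most $1/(1+\omega)\le e^{-\omega/2}$. Hence

$$\mathbb P(z\text{ is unmatched})\le2e^{-\omega L/2}\le\omega e^{-\varepsilon n}.$$

Fix any dataset $D_0$ and define

$$\Delta(E_0)=e^{\varepsilon n}\sum_{z\text{ unmatched}}p(z\mid D_0).$$

Then $\mathbb E\Delta\le\omega$. Since $p(z\mid D)\le e^{\varepsilon n}p(z\mid D_0)$, the output is unmatched with probability at most $\Delta(E_0)$ for every $D$. For a matched output and any $P\le BQ$,

$$\rho(T(E_0[S]),T(X))\le b_P(z)+2\omega+\rho(z,T(X)).$$

Under $P$, the first and last terms on the right each have mean at most $r$. ∎

### 4.2 Selection Algorithm

Lemma 4 shows that a good private way to choose a subset exists, but it relies on the competitor's mechanism and hence on $Q$. Theorem 1 removes that dependence.

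**Algorithm 2.** To select a public subset under DP.

**Input:** $D$, $E$, the statistic $T$, the metric $\rho$, and parameters $B,\varepsilon,\gamma$.
**Output:** $s$ public records.

1. *To form the candidates.* Put $\omega=\gamma/4$. Let $E_0$ be the first $m_0$ public records, with $m_0$ as in (7). Let $\mathcal O$ be the set of $s$-subsets of $[m_0]$.
2. *To define the task.* Set $\ell(S;x)=\rho(T(E_0[S]),T(x))$.
3. *To select.* Run the mechanism of Theorem 1 for this task with accuracy $\omega$, using $D$ and the remaining public records. Release $E_0[S]$.

**Theorem 2—***Let $\varepsilon>0$, $B\ge1$ and $\gamma\in(0,1)$. Let $T$ take values in a separable metric space of diameter at most one. Algorithm 2 is $2\varepsilon$-DP and uses*

$$m=O\!\left(\frac{e^{3\varepsilon}B^2s^4}{\gamma^4}\log^2\frac{2Bs}\gamma\right)$$

*public records, with an absolute implied constant. For every $Q$ and every $P\le BQ$,*

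$$\mathbb E\,\rho(T(E_0[S]),T(X))\le2R_T^*(Q)+\gamma.$$

**Proof:** Privacy follows from Theorem 1 for each fixed $E_0$. The bound on $m$ follows from (7), Theorem 1 and

$$\log|\mathcal O|\le s\log m_0=O\big(s(\varepsilon+\log(2Bs/\gamma))\big).$$

Fix $\zeta>0$. By rounding to a countable dense subset of $\Theta$, we can find an $\varepsilon$-DP mechanism with countable range and worst-case risk $r\le R_T^*(Q)+\zeta$. For fixed $E_0$, the selection in Lemma 4 is a postprocessing of this mechanism, so it is $\varepsilon$-DP. The benchmark of the task in Step 2 is therefore at most $2r+2\omega+\Delta(E_0)$.

Apply Theorem 1 conditionally on $E_0$ and average. The risk is at most $2R_T^*(Q)+2\zeta+4\omega$. The algorithm does not depend on $\zeta$, so let $\zeta\to0$. ∎

## 5 Lower Bounds and Application

### 5.1 The two constants

Both lower bounds hold without any bias, that is, with $B=1$ and $P=Q$.

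**Theorem 3—***(a) For all $m$, $\varepsilon'<\infty$ and $\eta>0$, there is a statistic with $n=s=1$ and the following property. For every $\varepsilon'$-DP hybrid mechanism with $m$ public records and outputs in $\Theta$, there is a $Q$ on which its risk is at least $1-\eta$, although $R_T^*(Q)\le1/2$ for every $\varepsilon$.*

*(b) Let $\varepsilon>0$ and*

$$0\le\varepsilon'<\varepsilon+\log\frac{3+e^\varepsilon}4.$$

*There are $c,\gamma>0$ and, for all large $d$, a task with $n=s=2$ and $|\mathcal O|=d$ with the following property. Every $\varepsilon'$-DP hybrid mechanism with $m\le cd$ public records has risk greater than $R^*(Q)+\gamma$ for some $Q$.*

The threshold in (b) is at least $\max\{5\varepsilon/4,\ 2\varepsilon-\log4\}$. Theorem 1 handles the same tasks at level $2\varepsilon$ with $O_{\varepsilon,\gamma}(\log d)$ public records.

**Proof of (a):** Let $\mathcal X=[d^2]$ and $T(x)=x$. Let $\Theta$ consist of the points and the $d$-subsets of $\mathcal X$. Put $\rho(x,A)=1/2$ if $x\in A$, and give every other distinct pair distance 1. This is a metric. If $Q$ is uniform on $A$, the constant output $A$ has risk $1/2$.

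Choose $A$ uniformly at random. The private record appears in $E$ with probability at most $m/d$. Otherwise, given $E$, it is uniform on the points outside $E$. Every output is at distance less than 1 from at most $d$ points. By privacy, the output law is at most $e^{\varepsilon'}$ times the law for one fixed private record. The probability of a loss below 1 is therefore at most

$$\frac md+\frac{e^{\varepsilon'}d}{d^2-m}.$$

For large $d$ this is at most $\eta$, so some $A$ has risk at least $1-\eta$. ∎

In this example $\log|\Theta|$ is of order $d\log d$. So the linear dependence on $\log|\mathcal O|$ in Theorem 1 is also necessary, up to a factor $\log\log|\mathcal O|$.

**Proof of (b):** Choose $\varepsilon_0\in(0,\varepsilon)$ and an integer $L$ such that $e^{\varepsilon'}<e^{\varepsilon_0}\bar w$, where

$$\bar w=\frac{3+e^{\varepsilon_0}}4-\frac{1-e^{-\varepsilon_0}}{4L}.$$

Take $\mathcal X=[2L]^d$, $\mathcal O=[d]$ and $\ell(z;x,y)=\mathbb 1\{x_z=y_z\le L\}$. Draw $d$ independent uniform points of $\mathcal X$, and let $Q$ be their empirical distribution.

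Call $Q$ *regular* if, for every two of these points, each letter pair occurs in a fraction of coordinates within $d^{-1/3}$ of $1/(4L^2)$. By Hoeffding's inequality, $Q$ is regular with probability $1-o(1)$ as $d\to\infty$.

*The benchmark.* Define a symmetric weight on pairs of letters by

$$w(u,v)=\begin{cases}e^{-\varepsilon_0},&u=v\le L,\\ e^{\varepsilon_0},&u,v>L,\\ 1,&\text{otherwise.}\end{cases}$$

Its mean is $\bar w$. A mechanism that knows a regular $Q$ first maps records outside the support to a fixed support point. It then outputs $z$ with probability proportional to $w(x_z,y_z)$ if $x\ne y$, and to $\operatorname{avg}_vw(x_z,v)$ if $x=y$.

When one record is fixed, the possible weights of $z$ all lie in $[e^{-\varepsilon_0},1]$ or all lie in $[1,e^{\varepsilon_0}]$. By regularity, every normalizing sum is $d(\bar w+o(1))$. The mechanism is thus $\varepsilon$-DP for large $d$. Since $x=y$ has probability $1/d$,

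$$R^*(Q)\le\frac{e^{-\varepsilon_0}}{4L\bar w}+o(1).\tag{8}$$

*Hybrid mechanisms.* Generate all records by drawing indices in $[d]$. With probability at least $1-(2m+1)/d$, the two private indices differ from each other and from all public indices. Condition on such indices and average over $Q$. Then the private records $x,y$ are independent, uniform on $\mathcal X$, and independent of $E$.

Fix $E$ and write $p(z\mid x,y)$ for the output law. Define $\bar x$ by $\bar x_z=2L+1-x_z$, and put

$$u=\mathbb E\sum_zp(z\mid x,\bar x)\,\mathbb 1\{x_z\le L\}.$$

Privacy gives $p(z\mid x,y)\ge e^{-\varepsilon'}p(z\mid x,\bar x)$. Averaging over $y$, the conditional risk is at least $e^{-\varepsilon'}u/(2L)$. Privacy also gives $p(z\mid x,y)\ge e^{-\varepsilon'}p(z\mid\bar y,y)$. Since $(\bar y,y)$ has the law of $(x,\bar x)$, the conditional risk is also at least $e^{-\varepsilon'}(1-u)/(2L)$. It is therefore at least $e^{-\varepsilon'}/(4L)$.

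Hence some regular $Q$ has risk at least $(1-2c)e^{-\varepsilon'}/(4L)-o(1)$. For small enough $c$, this exceeds (8) by a positive constant. ∎

### 5.2 Applying to M-estimators

Take any finite list of contrast functions $f_1,\dots,f_q$ with Euclidean parameters. Let $\hat\theta_l(x_1,\dots,x_n)$ be a measurable choice of minimizer of $\sum_if_l(x_i,\theta)$.

**Corollary 1—***Let $\varepsilon\le1$ and $P\le BQ$. From $O(B^2n^4\gamma^{-4}\log^2(2Bn/\gamma))$ public records, a $2\varepsilon$-DP mechanism selects a subset $E'$ of $n$ records with*

$$\mathbb E\min\Big\{1,\ \max_l\|\hat\theta_l(E')-\hat\theta_l(D)\|_2\Big\}\le2R_T^*(Q)+\gamma.$$

*Here $R_T^*(Q)$ is the minimax value of the same error among $\varepsilon$-DP mechanisms that know $Q$ and report the $q$ estimates directly.*

**Proof:** Apply Theorem 2 with $s=n$ and $T=(\hat\theta_1,\dots,\hat\theta_q)$. ∎

Any upper bound on $R_T^*(Q)$ now becomes a guarantee for subset release. The selection algorithm does not need to know the mechanism that proves the bound.

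*Strongly convex contrasts.* Take one $\lambda$-strongly convex contrast on a compact convex subset of $\mathbb R^p$, with gradient norm at most $C_1$. Its minimizer has sensitivity at most $2C_1/(\lambda n)$. Output perturbation [27] gives $R_T^*(Q)\le2C_1p/(\lambda\varepsilon n)$. The subset has error at most $4C_1p/(\lambda\varepsilon n)+\gamma$, and the public sample size does not depend on $p$.

*All Lipschitz scores at once.* Let $\mathcal X$ be a compact metric space of diameter at most one. Take $T$ to be the empirical measure and $\rho$ the Wasserstein-1 distance. Theorem 2 then controls the largest error over all 1-Lipschitz functions, which is the kind of error analyzed in [1].

*An unknown data universe.* Suppose $Q$ is supported on an unknown set of $V$ points, and $T$ lists $q$ averages of $[0,1]$-valued functions, compared in maximum norm. On a known universe of size $V$, Fitzsimons [28] gives an $\varepsilon$-DP mechanism with expected maximum error $O(\sqrt{\log(2V)\log(2q)/(\varepsilon n)})$. The subset attains this rate plus $\gamma$ at level $2\varepsilon$, even when $V$ is so large that the public sample misses almost all of the support.

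*Keeping the same $\varepsilon$.* Suppose the loss involves only the test records. Run the mechanism of Theorem 1 or 2 on a random $n$-subsample of $n'=\lceil(1+e^\varepsilon)n\rceil$ private records. The risk is unchanged. By amplification through subsampling [29], the privacy parameter becomes $\log(1+\frac n{n'}(e^{2\varepsilon}-1))\le\varepsilon$.

## 6 Discussion and Conclusion

These results concern what is statistically possible. The algorithms evaluate the loss only on records from $D$ and $E$, but they solve exponentially many large linear programs.

They also need many more public records than private ones. For subset release, a public sample of order $Bn$ is unavoidable in general. Take $\mathcal X=\{0,1\}$, $P(\{1\})=1$, $Q(\{1\})=1/B$, and let $T$ be the mean. The Laplace mechanism gives $R_T^*(Q)\le1/(\varepsilon n)$, while every selection of $n$ public records has expected error at least $1-m/(Bn)$. The optimal polynomial between $Bn$ and our bound remains open.

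The bound $B$ must be known for accuracy, although privacy does not depend on it. When $B>1$, the comparison is with the minimax risk for the true $Q$, and not with a mechanism tailored to $P$. For small $\varepsilon$, the optimal privacy factor in Theorem 1 lies between $5/4$ and $2$. The conversion uses pointwise likelihood ratios, and we do not prove a counterpart for $(\varepsilon,\delta)$-DP competitors.

In conclusion, the subset release proposed in [1] is a general form of private data sharing. For i.i.d. data with bounded bias and a polynomially large public sample, it competes with every pure DP procedure for every statistic with bounded metric error. The cost is a factor of two in privacy, a factor of two in error, and an additive term that vanishes as the public sample grows.
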